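\documentclass[nonacm,sigconf]{acmart}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\K}{\mathbb{K}}
\newcommand{\SSS}{\texttt{SSS}}
\newcommand{\Bruhat}{\texttt{Bruhat}}
\newcommand{\Elim}{\texttt{Elim}}
\newcommand{\Fold}{\texttt{Fold}}
\newcommand{\Echelon}{\texttt{Echelon}}
\newcommand{\tr}{\mathsf{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact products of quasiseparable matrices of unequal orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best known bound for multiplying two $n\times n$ quasiseparable matrices of orders $s\geq t$ over a field is $O(ns^{\omega-1})$, however small $t$ is. We lower it to $O(nst^{\omega-2})$, deterministically and over any field. The factor of order $s$ has to be stored as an \SSS{} generator with diagonal $0/1$ transition matrices. Every quasiseparable matrix has such a generator, and the product is returned in the same form.

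For the \Bruhat{} format, where the output is compressed to its exact order, we reach the same bound for all sums, and for products whose factor of order $t$ has corank $d\leq t$. For a larger corank, $t$ is replaced by $\min(s,t+d)$.

When $d\le t$, the \Bruhat{} product reduces to $O(n/t)$ matrix products of dimensions $s\times t\times t$ and as many eliminations of size $O(t)$. A converse reduction shows that the resulting exponent is optimal, over infinite fields and for $s$ proportional to an integer power of $t$.
\end{abstract}

\keywords{Quasiseparable matrix, SSS, Bruhat generator, rectangular matrix multiplication}

\maketitle

\section{Introduction}

Quasiseparable matrices generalize band matrices and their inverses. They can be stored in space linear in their dimension $n$ and in their order $s$. Their arithmetic goes back to Eidelman and Gohberg~\cite{EG99}, whose product algorithm costs $O(ns^3)$; block \SSS{} generators bring this down to $O(ns^2)$~\cite{CDG05,EG05}. In exact linear algebra, Pernet and Storjohann~\cite{PS18} obtained $O(ns^{\omega-1}\log^2(n/s))$ with a recursive format and $O(n^2s^{\omega-2})$ with the more compact \Bruhat{} format. Pernet, Signargout and Villard~\cite{PSV23} then proved that two $s$-\SSS{} generators can be multiplied with leading cost
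\begin{equation}\label{eq:psv}
(31+2^\omega)\,C_\omega\, ns^{\omega-1}.
\end{equation}
They note that the operands must share a grid, that the size of the output ignores its actual order, and that they know of no subquadratic product for \Bruhat{} generators.

None of these bounds improves when one operand has a much smaller order than the other. Multiplying by a tridiagonal matrix, or adding a matrix of rank one, is charged $ns^{\omega-1}$ operations for data of size $O(ns)$. In this paper we make the cost linear in the larger order.

\begin{definition}
For $A\in\K^{n\times n}$ let $\rho_k(A)=\rank(A_{k+1..n,\,1..k})$. The matrix $A$ is \emph{$s$-quasiseparable} if $\rho_k(A)\leq s$ and $\rho_k(A^\tr)\leq s$ for all $k$. Its \emph{order} is the least such $s$.
\end{definition}

\smallskip\noindent
{\em Cost model.}
The field $\K$ is arbitrary and all algorithms are deterministic. We count field operations, zero tests included, and not operations on indices. We fix $2<\omega\leq 3$ such that $m\times m$ matrices can be multiplied with leading cost $C_\omega m^\omega$. For $v\geq t$, we let $\mu(v,t)\geq\max(vt,t^\omega)$ bound the cost of a matrix product whose three dimensions are $v,t,t$ in any order. Cutting into squares allows
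\begin{equation}\label{eq:mu}
\mu(v,t)=O(vt^{\omega-1}),
\end{equation}
and rectangular algorithms do better~\cite{LG12}. We write $J$ for an anti-identity matrix and $\low(M)$ for the strictly lower triangular part of $M$.

\subsection{Rank revealing factorizations}

We need Gaussian elimination only on matrices of size $O(t)$.

\begin{theorem}[\cite{MH07,DPS17}]\label{th:cre}
A matrix with at most $m$ rows and columns can be factored in $O(m^\omega)$ operations as $\mathsf{CRE}$, where $\mathsf R$ is a permutation matrix, $\mathsf C$ is in column echelon form, $\mathsf E$ is in row echelon form, and both have full rank.
\end{theorem}

\begin{lemma}\label{lem:elim}
Given $\Phi$ with $O(t)$ rows and columns, one can compute in $O(t^\omega)$ operations a unit lower triangular matrix $G=\Elim(\Phi)$ such that the nonzero rows of $G\Phi$ have their first nonzero entries in distinct columns.
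\end{lemma}
\begin{proof}
Write $\Phi=\mathsf{CRE}$. For each column of $\mathsf C$, with first nonzero entry in row $i$, put it in place of column $i$ of the identity matrix. The result $L$ is lower triangular and invertible, and the nonzero rows of $L^{-1}\Phi$ are the rows of $\mathsf E$. Scale the rows of $L^{-1}$ to get $G$.
\end{proof}

\begin{table*}[t]
\caption{Costs for $A$ of order $s$, and $B,C$ of order $t\leq s$, with $d=n-\rank B$}\label{tab}
\begin{tabular}{lllll}
\toprule
Operation & Format & Previous bound & New bound & \\
\midrule
$AB$ & \SSS{} (split for the new bound) & $(31+2^\omega)C_\omega ns^{\omega-1}$ \cite{PSV23} & $O(nst^{\omega-2})$ & Theorem~\ref{th:sss}\\
$AB$, $d\leq t$ & \Bruhat{} & $O(n^2s^{\omega-2})$ \cite{PS18} & $O(nst^{\omega-2})$ & Theorem~\ref{th:bruhat}\\
$AB$, any $d$ & \Bruhat{} & $O(n^2s^{\omega-2})$ \cite{PS18} & $O(ns\min(s,t+d)^{\omega-2})$ & Theorem~\ref{th:bruhat}\\
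$A+C$ & \Bruhat{} & $O(ns^{\omega-1}\log(n/s))$ \cite{PSV23} & $O(nst^{\omega-2})$ & Corollary~\ref{cor:sum}\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Contributions}

Let $A$ have order $s$ and let $B,C$ have order $t\leq s$. We compute $AB+C$ and $BA+C$ within the bounds of Table~\ref{tab}.

Theorem~\ref{th:sss} gains a factor of order $(s/t)^{\omega-2}$ over~\eqref{eq:psv}, with no assumption on the matrices. For bounded $t$ the cost is $O(ns)$, the size of the data. The matrix $A$ and the result are stored as \emph{split} \SSS{} generators (Section~\ref{sec:formats}), so the operation can be iterated. If $A$ comes as an ordinary $s$-\SSS{} generator, it must first be converted, once, in $O(ns^{\omega-1})$ operations.

Theorem~\ref{th:bruhat} treats \Bruhat{} generators, which depend on no grid and whose size follows the exact order. Its cost involves the corank $d$ of $B$, and is $O(\frac nt\mu(s,t))$ when $d\leq t$. This covers all sums, as well as low rank updates of a CRE decomposition (Section~\ref{sec:sum}). Section~\ref{sec:opt} gives a matching reduction from rectangular matrix multiplication. It also shows that removing $d$ from the bound would yield Gaussian elimination in quadratic time.

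We do not determine the leading constants of the new algorithms, and we have not implemented them. For $s=t$, a remark in Section~\ref{sec:sssprod} lowers the constant $31+2^\omega$ in~\eqref{eq:psv} to $33$.

The main tool is in Section~\ref{sec:constr}. Restoring the format after an operation takes $n/t$ successive eliminations on $O(t)$ vectors each. These vectors may have length $n$, so a direct execution is quadratic in $n$. We show that, on any $s$ consecutive positions, all earlier eliminations collapse to $O(s/t)$ eliminations of size $O(t)$.

Several ingredients are classical. The recurrences of Section~\ref{sec:expand} are those of the \SSS{} product~\cite{EG99,CDG05,EG05,PSV23}. When all transition matrices are identities, they give an uncompressed product in $O(nst)$ by themselves. Compression by two opposite passes comes from minimal realization theory~\cite{DV98}. Eliminating with the longest lived vector first is the rule used in persistent homology~\cite{ZC05}. That a low rank modification changes triangular factors by structured triangular matrices is the basis of~\cite{Ben65,GGMS74}, in the absence of pivoting. Related results are the rank one updates of a rank normal form in~\cite{CKL13}, with non-triangular factors, and the Givens-weight representation~\cite{DVB07}, which has size $O(ns)$ but needs unitary transformations.

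\section{Presentation of the formats}\label{sec:formats}

Throughout, $1\leq t\leq s\leq n$. In the proofs we assume that $h=s/t$ is a power of two and that $s$ divides $n$. To ensure this, increase $s$ by a factor less than two, border $A$ and $C$ with zeros, and border $B$ with an identity matrix. Then $n$ at most triples, the corank of $B$ is unchanged, and $AB+C$ is bordered with zeros.

The positions $1,\dots,n$ are cut into $N=n/t$ consecutive \emph{cells} of size $t$. We write $M_{i,j}$ for the block of $M$ with rows in cell $i$ and columns in cell $j$.

\subsection{\SSS{} generators}

\begin{definition}
A \emph{$(t,w)$-\SSS{} generator} of $A$ consists of matrices $D_k\in\K^{t\times t}$, $P_k,U_k\in\K^{t\times w}$, $Q_k,V_k\in\K^{w\times t}$ and $R_k,W_k\in\K^{w\times w}$, for $1\le k\le N$, such that $A_{k,k}=D_k$ and
\begin{equation}\label{eq:sss}
A_{i,j}=\begin{cases}P_iR_{i-1}\cdots R_{j+1}Q_j&\text{if } i>j,\\ U_iW_{i+1}\cdots W_{j-1}V_j&\text{if } i<j.\end{cases}
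\end{equation}
It is a \emph{$t$-\SSS{} generator} if $w=t$. It is \emph{split} if all $R_k$ and $W_k$ are diagonal with entries in $\{0,1\}$.
\end{definition}

Blocks that do not occur in~\eqref{eq:sss}, such as $R_1$, are taken to be zero. A split generator occupies at most $4nw+nt$ field elements and $2Nw$ bits.

\subsection{\Bruhat{} generators}

\begin{definition}\label{def:bruhat}
A \emph{reduced family} for a strictly lower triangular matrix $L$ consists of columns $x_\gamma$, rows $y_\gamma$ and positions $j_\gamma<i_\gamma$ such that $L=\low(\sum_\gamma x_\gamma y_\gamma)$ and
\begin{enumerate}
\item $x_\gamma$ vanishes outside $j_\gamma+1,\dots,i_\gamma$ and is nonzero at $i_\gamma$;
\item $y_\gamma$ vanishes outside $j_\gamma,\dots,i_\gamma-1$ and is nonzero at $j_\gamma$;
\item the $i_\gamma$ are pairwise distinct, and so are the $j_\gamma$.
\end{enumerate}
A \emph{\Bruhat{} generator} of $A$ consists of its diagonal and of reduced families for $\low(A)$ and $\low(A^\tr)$.
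\end{definition}

\begin{proposition}\label{prop:red}
(a) For a reduced family, $\rho_k(L)$ is the number of $\gamma$ with $j_\gamma\leq k<i_\gamma$.

(b) Let $L=\low(\sum x_\gamma y_\gamma)$ with nonzero vectors. Suppose that the last nonzero positions $i_\gamma$ of the $x_\gamma$ are distinct, as are the first nonzero positions $j_\gamma$ of the $y_\gamma$. Then a reduced family for $L$ is obtained by discarding terms and entries.
\end{proposition}
\begin{proof}
(a) Only these $\gamma$ contribute to $L_{k+1..n,\,1..k}$. They express it as the product of a matrix with independent columns by a matrix with independent rows.

(b) If $i>j$ and the entry $(i,j)$ of $x_\gamma y_\gamma$ is nonzero, then $j_\gamma\leq j<i\leq i_\gamma$. So we may discard the terms with $i_\gamma\leq j_\gamma$, and the entries outside the ranges of Definition~\ref{def:bruhat}.
\end{proof}

By (a), a \Bruhat{} generator of a matrix of order $s$ has at most $4ns+n$ entries. This is the format of~\cite{PS18,PSV23}, written without reversing the rows. There one has $L=\low(J\mathsf{CRE})$ with echelon factors, and (b) applies to the columns of $J\mathsf C$ and the rows of $\mathsf{RE}$. Conversely, sorting a reduced family gives echelon factors, which are $s$-overlapping by (a).

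The map $M\mapsto M^\flat=JM^\tr J$ acts on reduced families by $(x,y)\mapsto(Jy^\tr,x^\tr J)$. Hence \Bruhat{} generators of $A^\tr$ and of $JAJ$ are obtained from one of $A$ by relabeling. The same holds for \SSS{} generators, split or not.

\subsection{Spanned pairs}

Our algorithms work on a common relaxation of the two formats.

\begin{definition}
A \emph{spanned pair} consists of $X\in\K^{n\times\Gamma}$ and $Y\in\K^{\Gamma\times n}$, for a finite set $\Gamma$, and of a \emph{span} $[a_\gamma,b_\gamma]$, $1\le a_\gamma\leq b_\gamma\le N$, for each $\gamma\in\Gamma$. The column $x_\gamma$ of $X$ and the row $y_\gamma$ of $Y$ vanish outside cells $a_\gamma,\dots,b_\gamma$, and are stored on these cells only. The \emph{widths} of the pair are $w_k=\#\{\gamma: a_\gamma\leq k<b_\gamma\}$.
\end{definition}

We write $X_k$ for the rows of $X$ in cell $k$, and $Y_k$ for the columns of $Y$ in cell $k$. We write $M\equiv M'$ when $M_{i,j}=M'_{i,j}$ for all $i\geq j$.

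\begin{lemma}\label{lem:trim}
Let $x$ be a column and $y$ a row. If $x$ vanishes after cell $b$, zeroing $y$ after cell $b$ preserves $xy$ modulo $\equiv$. If $y$ vanishes before cell $a$, so does zeroing $x$ before cell $a$. If both hold and $a>b$, then $xy\equiv0$.
\end{lemma}
\begin{proof}
A nonzero block $(xy)_{i,j}$ with $i\geq j$ has $j\leq i\leq b$ in the first case, and $a\leq j\leq i$ in the second.
\end{proof}

A \emph{presentation} of $A$ consists of the blocks $A_{k,k}$ and of two spanned pairs such that $A_{i,j}=X^L_iY^L_j$ for $i>j$ and $A_{i,j}=X^U_iY^U_j$ for $i<j$.

\begin{proposition}\label{prop:conv}
(a) A split $(t,w)$-\SSS{} generator gives, without arithmetic, a presentation with widths at most $w$. In each of its pairs, at most $w$ spans begin and at most $w$ end in any cell. Conversely, any presentation with widths at most $w$ gives a split $(t,w)$-\SSS{} generator without arithmetic.

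(b) A \Bruhat{} generator of an $s$-quasiseparable matrix $A$ gives, in $O(N\mu(s,t))$ operations, a presentation with widths $\rho_{kt}(A)$ and $\rho_{kt}(A^\tr)$. In each of its pairs, at most $t$ spans begin and at most $t$ end in any cell.
\end{proposition}
\begin{proof}
By transposition it suffices to treat the lower part.

(a) For each $\ell\leq w$, create one index for each maximal interval $[a,b]$, $a<b$, such that $(R_k)_{\ell\ell}=1$ for all $a<k<b$. Its column is made of the $\ell$-th columns of $P_{a+1},\dots,P_b$, and its row of the $\ell$-th rows of $Q_a,\dots,Q_{b-1}$. Then~\eqref{eq:sss} reads $A_{i,j}=X_iY_j$. For fixed $\ell$ the half-open intervals $[a,b)$ are disjoint, which gives the counts.

Conversely, ignore the spans with $a=b$. Greedily color the intervals $[a,b)$ with $w$ colors so that intersecting ones get different colors. Set $(R_k)_{\ell\ell}=1$ exactly when some span of color $\ell$ has $a<k<b$. Fill the $P_k$ and $Q_k$ as above, completing with zeros.

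(b) Take for $a_\gamma$ and $b_\gamma$ the cells of $j_\gamma$ and $i_\gamma$. The counts follow from Definition~\ref{def:bruhat} and Proposition~\ref{prop:red}(a). At most $s+t$ spans contain $k$, so $\low(A_{k,k})=\low(X_kY_k)$ costs $O(\mu(s,t))$.
\end{proof}

Every matrix has a \Bruhat{} generator, by Theorem~\ref{th:cre} and Proposition~\ref{prop:red}(b). Hence every $s$-quasiseparable matrix has a split $(t,s)$-\SSS{} generator, of size $O(ns)$.

\section{Construction of the generators}\label{sec:constr}

This section gives two algorithms. The first builds a spanned pair from the kind of factorization that a product produces, and the second compresses a spanned pair. Both replace $(X,Y)$ by $(XT^{-1},TY)$ for a triangular $T$ and then apply Lemma~\ref{lem:trim}.

The cells are grouped into \emph{strips} of $h=s/t$ consecutive cells. In Sections~\ref{sec:sweep} and~\ref{sec:fold} some cells are allowed to be empty. There, $N$ is the total number of cells, a multiple of $h$, and $v\geq t$ bounds the number of positions in a strip. Without empty cells, $v=s$.

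\subsection{Sweeps}\label{sec:sweep}

We always order $\Gamma$ so that $b_\gamma$ is nonincreasing, and triangularity refers to this order. Then $\Lambda_m=\{\gamma:b_\gamma>m\}$ is an initial segment of $\Gamma$. If $T$ is unit lower triangular, column $\gamma$ of $XT^{-1}$ is $x_\gamma$ plus a combination of later columns of $X$. Therefore
\begin{equation}\label{eq:ends}
\text{column $\gamma$ of $XT^{-1}$ vanishes after cell $b_\gamma$.}
\end{equation}

\begin{definition}\label{def:sweep}
A \emph{gate on} $S\subseteq\Gamma$ is a unit triangular $\Gamma\times\Gamma$ matrix that equals the identity outside $S\times S$. A \emph{sweep} is a sequence of lower triangular gates $G_1,\dots,G_N$ on sets $S_1,\dots,S_N$ such that
\begin{enumerate}
\item $|S_k|\leq12t$ for all $k$;
\item for each $\gamma$, the set $\{k:\gamma\in S_k\}$ is a nonempty interval $[e_\gamma,f_\gamma]$ with $f_\gamma\leq b_\gamma$;
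\item for each $m$, at most $12s$ indices satisfy $e_\gamma\leq m<b_\gamma$.
\end{enumerate}
\end{definition}

Condition (2) implies that $S_k\subseteq\Lambda_m$ for $k>m$.

\begin{proposition}\label{prop:fuse}
Let the gates of a sweep be received in the order $G_1,G_2,\dots$ Let $T_m$ stand for one of the products $G_m\cdots G_1$ and $G_1\cdots G_m$, or for its inverse transpose. With $O(Nt^\omega)$ operations in total, one can maintain a data structure with the following property. Once $G_m$ is received, for any matrix $M$ with at most $v$ columns whose rows outside $\Lambda_m$ are zero, the rows of $T_mM$ in $\Lambda_m$ can be computed in $O(h\mu(v,t))$ operations.
\end{proposition}
\begin{proof}
For an inverse transpose, replace each $G_k$ by $G_k^{-\tr}$, an upper triangular gate on $S_k$ that costs $O(t^\omega)$. Write $G[\Lambda]$ for the principal submatrix of $G$ on $\Lambda$. For an initial segment $\Lambda$, the map $G\mapsto G[\Lambda]$ is multiplicative on lower triangular matrices, and also on upper triangular ones.

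We maintain a partition of $[1,m]$ into intervals, called runs. For a run $[k,l]$ we store the product of $G_k[\Lambda_m],\dots,G_l[\Lambda_m]$, in the order prescribed by $T_m$. The stored matrices thus multiply to $T_m[\Lambda_m]$.

The \emph{load} of the run $[k,l]$ is the number of $\gamma\in\Lambda_m$ with $k\leq e_\gamma\leq l$. By (2), an element of $S_k\cup\dots\cup S_l$ with $e_\gamma<k$ belongs to $S_k$. So a run of load $\lambda$ stores a gate on at most $12t+\lambda$ indices.

On receiving $G_m$ we do the following.
\begin{itemize}
\item Append the run $[m,m]$, whose load is at most $12t$.
\item Restrict all stored matrices to $\Lambda_m$. This needs no arithmetic and increases no load.
\item While two adjacent runs have total load at most $t$, merge them and multiply their matrices.
\end{itemize}
No load ever exceeds $12t$. Hence each stored gate acts on at most $24t$ indices, and a merge costs $O(t^\omega)$. There are fewer than $N$ merges in all.

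After these steps, any two adjacent runs have total load greater than $t$, while the loads sum to at most $12s$ by (3). So there are at most $24h+1$ runs. The required rows are the product of $T_m[\Lambda_m]$ by the rows of $M$ in $\Lambda_m$. We apply the stored gates one after the other, each in $O(\mu(v,t))$ operations.
\end{proof}

\subsection{Spanned pair from a pair with tails}\label{sec:fold}

Multiplying a row $y_\gamma$ by a quasiseparable matrix fills it to the left of its span. The filled part lies in a space of small dimension, which motivates the next definition.

\begin{definition}
Let $r\leq 2t$. For each cell $k$, let $\bar R_k\in\K^{r\times r}$, and let $\bar Q_k$ have $r$ rows and one column per position of the cell. Let $\mathcal Q_0$ have no column, and set
\begin{equation}\label{eq:calq}
\mathcal Q_k=\begin{bmatrix}\bar R_k\mathcal Q_{k-1}&\bar Q_k\end{bmatrix}.
\end{equation}
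A \emph{pair with tails of dimension $r$} is defined like a spanned pair, except that on the cells before $a_\gamma$ the row $y_\gamma$ equals $\theta_\gamma\mathcal Q_{a_\gamma-1}$. The vectors $\theta_\gamma\in\K^{1\times r}$ and the matrices $\bar R_k,\bar Q_k$ are part of the data.
\end{definition}

Extending every span to the first cell would ruin the widths. Algorithm~\ref{alg:fold} instead cancels tails against each other from right to left, so that at most $r$ of them cross any cell boundary.

\begin{algorithm}[htb]
\caption{\Fold}\label{alg:fold}
\begin{algorithmic}[1]
\Require a pair $(X,Y)$ with tails of dimension $r$
\Ensure a spanned pair $(X',Y')$ with $X'Y'\equiv XY$
\State $Z_N\gets\emptyset$; $\Theta_N\gets$ the $0\times r$ matrix
\For{$k=N,\dots,1$}
\State $S_k\gets Z_k\cup\{\gamma:a_\gamma=k\}$
\State $\Phi_k\gets$ the rows of $\Theta_k\bar R_k$ and the $\theta_\gamma$ with $a_\gamma=k$, in the order of $\Gamma$; if $k=1$, take $\Phi_1=0$ instead
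\State $G_k\gets\Elim(\Phi_k)$, viewed as a gate on $S_k$
\State $\Theta_{k-1}\gets$ the nonzero rows of $G_k\Phi_k$
\State $Z_{k-1}\gets$ the indices of these rows
\State $a'_\gamma\gets k$ for all $\gamma\in S_k\setminus Z_{k-1}$
\EndFor
\State\label{st:foldout}\Return the entries of $XT^{-1}$ and $TY$ on the spans $[a'_\gamma,b_\gamma]$, where $T=G_1\cdots G_N$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:fold}
Suppose that at most $2t$ spans begin in any cell and that $w_k\leq3s$ for all $k$. Then \Fold{} is correct and can be run in $O(N\mu(v,t))$ operations. Its output has widths $w'_k\leq w_k+r$, and at most $4t$ of its spans begin in any cell.
\end{proposition}
\begin{proof}
The nonzero rows of $G_k\Phi_k$ are independent, so $|Z_{k-1}|\leq r$, and $|S_k|\leq4t$ for all $k$. Since $Z_0=\emptyset$, every $a'_\gamma$ is defined. We have $\gamma\in S_k$ exactly when $a'_\gamma\leq k\leq a_\gamma$, and $\gamma\in Z_k$ exactly when $a'_\gamma\leq k<a_\gamma$. Hence $w'_k=w_k+|Z_k|\leq5s$. This gives both counts, and shows that the gates form a sweep with $e_\gamma=a'_\gamma$.

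\emph{Correctness.} Let $Y^{(k)}=G_{k+1}\cdots G_NY$. We claim that, on cells $1,\dots,k$,
\begin{enumerate}
\item[(i)] the rows of $Y^{(k)}$ with $a_\gamma\leq k$ are those of $Y$;
\item[(ii)] its rows in $Z_k$ form the matrix $\Theta_k\mathcal Q_k$;
\item[(iii)] its other rows, those with $a'_\gamma>k$, are zero.
\end{enumerate}
This is clear for $k=N$. If it holds for $k$, then by~\eqref{eq:calq} the rows of $Y^{(k)}$ in $S_k$ form $\Phi_k\mathcal Q_{k-1}$ on cells $1,\dots,k-1$. Applying $G_k$ gives the claim for $k-1$.

No gate $G_k$ with $k<a'_\gamma$ changes row $\gamma$. By (iii), row $\gamma$ of $TY$ therefore vanishes before cell $a'_\gamma$. Now $XY=(XT^{-1})(TY)$, and \eqref{eq:ends} and Lemma~\ref{lem:trim} give $X'Y'\equiv XY$.

\emph{Cost.} The loop takes $O(Nt^\omega)$ operations. For Step~\ref{st:foldout} we visit the strips from left to right, passing the gates to the structure of Proposition~\ref{prop:fuse}. Consider the strip of cells $m+1,\dots,m'$, where $m'=m+h$. All matrices below are restricted to the columns of this strip.

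We compute $\mathcal Q_{m+1},\dots,\mathcal Q_{m'}$ by~\eqref{eq:calq}. We then compute $\Theta_{m'}\mathcal Q_{m'}$ and, for each cell of the strip, the tails of the at most $2t$ rows whose spans begin there. By (i)--(iii) we now know $Y^{(m')}$, and its rows outside $\Lambda_m$ are zero. Applying $G_{m'},\dots,G_{m+1}$ in turn gives $Y^{(m)}$, which has the same property. So far we have used $O(h)$ products of cost $O(\mu(v,t))$. Proposition~\ref{prop:fuse} then yields the rows in $\Lambda_m$ of $TY=G_1\cdots G_mY^{(m)}$. They include every row whose new span meets the strip.

We treat $(XT^{-1})^\tr=G_1^{-\tr}\cdots G_N^{-\tr}X^\tr$ in the same way. Here the gates of index greater than $m'$ can be ignored, because they only combine rows with $a_\gamma>m'$, and these vanish on the strip. Each of the $N/h$ strips thus costs $O(h\mu(v,t))$.
\end{proof}

\subsection{\Bruhat{} generator from a spanned pair}

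Here all cells have size $t$. Algorithm~\ref{alg:ech} makes the first nonzero positions of the rows distinct. Its set $Z_k$ holds the rows that are still waiting for a pivot after cell $k$. This set is small as soon as the widths are close to the ranks.

\begin{algorithm}[htb]
\caption{\Echelon}\label{alg:ech}
\begin{algorithmic}[1]
\Require a spanned pair $(X,Y)$, and an order on $\Gamma$ with $b_\gamma$ nonincreasing
\Ensure a spanned pair $(X',Y')$ with $X'Y'\equiv XY$, or \textsc{fail}
\State $Z_0\gets\emptyset$
\For{$k=1,\dots,N$}
\State $S_k\gets Z_{k-1}\cup\{\gamma:a_\gamma=k\}$
\State $\Phi_k\gets$ the rows in $S_k$ of $G_{k-1}\cdots G_1Y_k$
\State $G_k\gets\Elim(\Phi_k)$, viewed as a gate on $S_k$
\State $a'_\gamma\gets k$ for each nonzero row $\gamma$ of $G_k\Phi_k$
\State $Z_k\gets$ the zero rows $\gamma$ of $G_k\Phi_k$ with $b_\gamma>k$
\If{$|Z_k|>6t$} \Return \textsc{fail}
\EndIf
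\EndFor
\State\Return the entries of $XT^{-1}$ and $TY$ on the spans $[a'_\gamma,b_\gamma]$, where $T=G_N\cdots G_1$, omitting the $\gamma$ with $a'_\gamma$ undefined
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ech}
Suppose that at most $6t$ spans begin in any cell and that $w_k\leq6s$ for all $k$. Then \Echelon{} can be run in $O(N\mu(s,t))$ operations. It does not fail if
\begin{equation}\label{eq:excess}
w_k\leq\rho_{kt}(XY)+6t\quad\text{for all }k.
\end{equation}
Whenever it does not fail, $X'Y'\equiv XY$ and $a'_\gamma\geq a_\gamma$. Moreover the rows of $Y'$ have distinct first nonzero positions, that of row $\gamma$ lying in cell $a'_\gamma$.
\end{lemma}
\begin{proof}
Let $T_k=G_k\cdots G_1$. The rows of $T_kY$ with $a_\gamma>k$ are those of $Y$. By induction, the rows of $T_{k-1}Y$ in $S_k$ vanish before cell $k$, so the rows of $T_kY$ in $S_k$ do too, and those in $Z_k$ vanish on cells $1,\dots,k$.

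A row in $S_k\setminus Z_k$ is never modified after step $k$. If $a'_\gamma=k$, its first nonzero position lies in cell $k$, and these positions are distinct by Lemma~\ref{lem:elim}. Otherwise $b_\gamma=k$ and the row vanishes up to cell $b_\gamma$. With~\eqref{eq:ends}, Lemma~\ref{lem:trim} justifies both the truncations and the omissions.

Next, consider the submatrix of $XY=(XT_k^{-1})(T_kY)$ with rows after cell $k$ and columns up to cell $k$. An index contributes to it only if $a_\gamma\leq k<b_\gamma$ and $\gamma\notin Z_k$. All elements of $Z_k$ satisfy $a_\gamma\leq k<b_\gamma$, so
\[
\rho_{kt}(XY)\leq w_k-|Z_k|.
\]
Thus~\eqref{eq:excess} rules out failure.

As long as the algorithm has not failed, $|S_k|\leq12t$, and the gates meet the conditions of Definition~\ref{def:sweep} with $e_\gamma=a_\gamma$. On entering the strip of cells $m+1,\dots,m+h$, restrict $Y$ and $X^\tr$ to its $s$ columns. Their rows outside $\Lambda_m$ are zero there, so Proposition~\ref{prop:fuse} gives the rows in $\Lambda_m$ of $T_mY$ and of $T_m^{-\tr}X^\tr$. For $k=m+1,\dots,m+h$, we read $\Phi_k$ from the first matrix, compute $G_k$, and apply $G_k$ to the first matrix and $G_k^{-\tr}$ to the second. This is possible because $S_k\subseteq\Lambda_m$. An index whose new span meets the strip has $b_\gamma>m$ and $a'_\gamma\leq m+h$, so its entries on the strip are now final. Each strip costs $O(h\mu(s,t))$.
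\end{proof}

\begin{proposition}\label{prop:reduce}
Let $(X,Y)$ be a spanned pair with widths at most $6s$, in which at most $6t$ spans begin and at most $6t$ end in any cell. In $O(N\mu(s,t))$ operations one can either compute a reduced family for $\low(XY)$ or report failure. There is no failure if~\eqref{eq:excess} holds.
\end{proposition}
\begin{proof}
Run \Echelon{} to get $(X',Y')$. Then $(JY'^\tr,X'^\tr J)$ is a spanned pair with product $(X'Y')^\flat$ and spans $[N+1-b_\gamma,\,N+1-a'_\gamma]$. At most $6t$ of these begin in any cell. Its width at $k$ is at most $w_{N-k}$, and
\[
\rho_{kt}((X'Y')^\flat)=\rho_{(N-k)t}(XY).
\]
So it satisfies the assumptions of Lemma~\ref{lem:ech}, and it satisfies~\eqref{eq:excess} if $(X,Y)$ does.

The columns of this pair have distinct last nonzero positions, each in the last cell of its span. Order the indices by decreasing last nonzero position and run \Echelon{} again. Each column receives a combination of later columns, and the last cell of each remaining span is kept. The last nonzero positions are therefore unchanged, while the first nonzero positions of the rows become distinct. Proposition~\ref{prop:red}(b) gives a reduced family for $\low(XY)^\flat$, to which we apply $\flat$.
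\end{proof}

\section{Product of quasiseparable matrices}

Let $F=AB+C$. We have $JFJ=(JAJ)(JBJ)+JCJ$, so an algorithm for the lower part of $F$ also gives its upper part. The case of $BA+C$ follows by transposition. Neither symmetry changes the corank of $B$.

\subsection{Expansion of the product}\label{sec:expand}

\begin{proposition}\label{prop:expand}
Let $A$ be given by a presentation in which at most $2s$ spans of each pair contain any given cell. Let $B$ and $C$ be given by $t$-\SSS{} generators. In $O(N\mu(s,t))$ operations one can compute a pair $(X,Y)$ with tails of dimension $2t$ such that $XY\equiv AB+C$. Its spans are those of $(X^L,Y^L)$, together with $t$ spans $[k,k]$ for each $k$. If $C=0$, tails of dimension $t$ suffice.
\end{proposition}
\begin{proof}
The matrix $E=A-X^LY^L$ is block upper triangular, and
\begin{equation}\label{eq:fact}
AB+C=\begin{bmatrix}X^L&I_n\end{bmatrix}\begin{bmatrix}Y^LB\\EB+C\end{bmatrix}.
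\end{equation}
Let $X$ be the left factor, where the columns of $I_n$ in cell $k$ get the span $[k,k]$. Let $Y$ be the right factor with each row zeroed after its span. Lemma~\ref{lem:trim} gives $XY\equiv AB+C$. It remains to compute the rows of $Y$ on their spans, and their tails.

Let $P_k,Q_k,R_k,U_k,V_k,W_k,D_k$ be the generator of $B$. For a matrix $M$ with block columns $M_1,\dots,M_N$, define $\sigma_k(M)$ and $\tau_k(M)$ by $\sigma_N=0$, $\tau_1=0$ and
\begin{equation}\label{eq:horner}
\sigma_{k-1}=M_kP_k+\sigma_kR_k,\qquad\tau_{k+1}=M_kU_k+\tau_kW_k.
\end{equation}
Here $\sigma_k(M)$ depends only on the $M_i$ with $i>k$, and $\tau_k(M)$ only on those with $i<k$. Both commute with left multiplication of $M$. By~\eqref{eq:sss},
\begin{equation}\label{eq:MB}
(MB)_k=\sigma_k(M)Q_k+M_kD_k+\tau_k(M)V_k.
\end{equation}
Marking the generator of $C$ by a superscript, put
\[
\bar R_k=\begin{bmatrix}R_k&0\\0&R^C_k\end{bmatrix},\qquad\bar Q_k=\begin{bmatrix}Q_k\\Q^C_k\end{bmatrix}.
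\]
If $M$ vanishes before cell $a$, then $(MB)_j=\sigma_{a-1}(M)R_{a-1}\cdots R_{j+1}Q_j$ for $j<a$. So $MB$ equals $[\,\sigma_{a-1}(M)\;\;0\,]\mathcal Q_{a-1}$ before cell $a$. Likewise, block row $k$ of $C$ equals $[\,0\;\;P^C_k\,]\mathcal Q_{k-1}$ before cell $k$.

\emph{Rows of $Y^LB$.} A row $y$ of $Y^L$ or $Y^U$ with span $[a,b]$ has $\sigma_b(y)=0$ and $\tau_a(y)=0$. We run~\eqref{eq:horner} for this row only for $a\le k\le b$. At cell $k$ we process together the $O(s)$ rows whose span contains $k$, at cost $O(\mu(s,t))$. Then~\eqref{eq:MB} gives the rows of $Y^LB$ on their spans within the same bound, and the $\sigma_{a-1}(y)$ give their tails.

\emph{Rows of $EB+C$.} Let $E_{k,*}$ be block row $k$ of $E$. It vanishes before cell $k$, and $E_{k,i}=X^U_kY^U_i-X^L_kY^L_i$ for $i>k$. Hence $\tau_k(E_{k,*})=0$ and
\begin{align*}
E_{k,k}&=A_{k,k}-X^L_kY^L_k,\\
\sigma_k(E_{k,*})&=X^U_k\,\sigma_k(Y^U)-X^L_k\,\sigma_k(Y^L).
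\end{align*}
Only the $O(s)$ indices whose span contains $k$ contribute to these products, and their $\sigma_k$ are known. So both matrices cost $O(\mu(s,t))$. With $O(t^\omega)$ more operations, \eqref{eq:MB} gives $(EB+C)_{k,k}$, and~\eqref{eq:horner} gives the tail vectors, which are the rows of $[\,\sigma_{k-1}(E_{k,*})\;\;P^C_k\,]$.

If $C=0$, omit the blocks that come from $C$.
\end{proof}

\subsection{Product in \SSS{}}\label{sec:sssprod}

\begin{theorem}\label{th:sss}
Let $1\leq t\leq s\leq n$ and $0\leq w\leq s$. Let $A$ be given by a split $(t,w)$-\SSS{} generator, and $B,C$ by arbitrary $t$-\SSS{} generators. A split $(t,w+2t)$-\SSS{} generator of $AB+C$, or of $BA+C$, can be computed in
\[
O(nst^{\omega-2})
\]
field operations. If $C=0$, one obtains a split $(t,w+t)$-\SSS{} generator.
\end{theorem}
\begin{proof}
Propositions~\ref{prop:conv}(a) and~\ref{prop:expand} give a pair with tails of dimension $r=2t$, or $r=t$ if $C=0$. Its widths are at most $w$, and its product is $\equiv F$.

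Up to $w+t\leq2th$ spans may begin in one cell, which is too many for \Fold{}. We therefore insert $h-1$ empty cells, with $\bar R=I$, before each cell. Each original cell becomes a strip with $v=t$ positions. We distribute the beginnings of its spans over the $h$ cells of this strip, at most $2t$ per cell. The tails are unaffected, since $\mathcal Q$ does not change across an empty cell. The widths are at most $w$ between strips and at most $2w+t\leq3s$ inside them.

Proposition~\ref{prop:fold} now applies, with $hn/t$ cells. Removing the empty cells from its output gives a spanned pair $(X',Y')$ with $X'Y'\equiv F$ and widths at most $w+r$. At most $w+t$ spans end in any cell, so $O(s)$ spans contain it, and each $F_{k,k}=X'_kY'_k$ costs $O(\mu(s,t))$. We treat the upper part symmetrically and conclude by Proposition~\ref{prop:conv}(a). By~\eqref{eq:mu}, the total cost is
\[
O\Big(\frac nt\,\mu(s,t)+\frac{hn}{t}\,\mu(t,t)\Big)=O(nst^{\omega-2}).\qedhere
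\]
\end{proof}

The identity matrix has a split generator with $w=0$. Multiplying it by $B$ turns any $t$-\SSS{} generator into a split $(t,t)$ one. For $t=s$, two applications of Theorem~\ref{th:sss} and the regrouping of blocks in~\cite[\S5.1]{PSV23} therefore recover~\eqref{eq:psv} up to its constant.

\smallskip\noindent
{\em Remark on equal orders.}
That constant can itself be lowered. The algorithm of~\cite[\S6]{PSV23} spends $21$ products of size $s$ per block to get an $(s,2s)$-\SSS{} generator, whose $R_k$ and $W_k$ are $2\times2$ block triangular. For each pair of blocks it then forms $P_{2k}R_{2k-1}$, $R_{2k}Q_{2k-1}$, $R_{2k}R_{2k-1}$ and $P_{2k}Q_{2k-1}$, and their upper analogues. Skipping the zero blocks, these four take $3+3+4+2=12$ products of size $s$. The leading cost becomes $(21+12)C_\omega ns^{\omega-1}$, that is $66ns^2$ instead of $78ns^2$ for $\omega=3$.

\subsection{Product in \Bruhat{}}

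To compress the result cheaply, we need its ranks to be not much smaller than those of $A$.

\begin{lemma}\label{lem:rank}
If $B$ and $C$ have $t$-\SSS{} generators and $d=n-\rank B$, then $\rho_{kt}(AB+C)\geq\rho_{kt}(A)-d-3t$ for all $k$.
\end{lemma}
\begin{proof}
Cut all matrices in four after position $kt$, so that
\[
F^{21}=A^{21}B^{11}+A^{22}B^{21}+C^{21}.
\]
By~\eqref{eq:sss}, $B^{21}$ and $C^{21}$ have rank at most $t$. The first $kt$ columns of $B$ have rank at least $kt-d$, so the square matrix $B^{11}$ has corank at most $d+t$. Hence $\rank(A^{21}B^{11})\geq\rho_{kt}(A)-d-t$. The other two terms lower the rank by at most $2t$.
\end{proof}

\begin{theorem}\label{th:bruhat}
Let $1\leq t\leq s\leq n$, and let $A$ be $s$-quasiseparable and given by a \Bruhat{} generator. Let each of $B,C$ be either given by a $t$-\SSS{} generator, or $t$-quasiseparable and given by a \Bruhat{} generator. Let $d=n-\rank B$, which need not be known. A \Bruhat{} generator of $AB+C$, or of $BA+C$, and hence its exact order, can be computed in
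\[
O\big(ns\min(s,t+d)^{\omega-2}\big)
\]
field operations. If $d\leq t$, then $O(\frac nt\mu(s,t))$ operations suffice.
\end{theorem}
\begin{proof}
If necessary, convert $B$ and $C$ to $t$-\SSS{} generators in $O(Nt^{\omega})$ operations by Proposition~\ref{prop:conv}. Apply Proposition~\ref{prop:conv}(b) to $A$, and then Proposition~\ref{prop:expand}. At most $2t$ spans of the resulting pair begin, and at most $2t$ end, in any cell. So \Fold{} applies without empty cells.

In $O(N\mu(s,t))$ operations we obtain a spanned pair $(X,Y)$ with $\low(XY)=\low(F)$. At most $4t$ of its spans begin and at most $2t$ end in any cell. Its widths satisfy $w_k\leq\rho_{kt}(A)+2t$, so by Lemma~\ref{lem:rank}
\begin{equation}\label{eq:wk}
w_k\leq3s\qquad\text{and}\qquad w_k\leq\rho_{kt}(XY)+d+5t.
\end{equation}
If $d\leq t$, then~\eqref{eq:excess} holds. Proposition~\ref{prop:reduce} returns a reduced family for $\low(F)$ in $O(N\mu(s,t))$ operations, which proves the last claim.

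In general we try $u=t,2t,4t,\dots,s$ until one attempt succeeds. For a given $u$, group the cells into cells of size $u$ and enlarge the spans accordingly. The new widths are among the old ones. At most $4u$ spans begin and at most $2u$ end in any new cell. So Proposition~\ref{prop:reduce} applies with $u$ in place of $t$, at cost $O(nsu^{\omega-2})$. By~\eqref{eq:wk} it succeeds when $u\geq d$ or $u=s$. The last value tried is thus at most $\min(s,\max(t,2d))$. Since $\omega>2$, the total cost of the attempts is dominated by the bound for the last one.

The upper part is symmetric, and the order is read from Proposition~\ref{prop:red}(a).
\end{proof}

With $A=0$, $B=I$ and $t=s$, the theorem converts an $s$-\SSS{} generator to a \Bruhat{} generator in $O(ns^{\omega-1})$ operations. Together with Proposition~\ref{prop:conv}, this is the initial conversion mentioned in the introduction.

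\section{Sum of quasiseparable matrices}\label{sec:sum}

Sums are the case $B=I$ of Theorem~\ref{th:bruhat}, so no rank condition arises.

\begin{corollary}\label{cor:sum}
Let $1\le t\leq s\le n$. From \Bruhat{} generators of an $s$-quasiseparable and a $t$-quasiseparable matrix, a \Bruhat{} generator of their sum can be computed in $O(\frac nt\mu(s,t))$ operations, hence in $O(nst^{\omega-2})$.
\end{corollary}

The theorem also applies to unstructured matrices, whatever their rank profile.

\begin{corollary}
Let $M\in\K^{m\times m}$ have rank $r$ and be given by a CRE decomposition. Let $G,H\in\K^{m\times t}$ with $1\le t\leq r$. A CRE decomposition of $M+GH^\tr$ can be computed in $O(mrt^{\omega-2})$ operations.
\end{corollary}
\begin{proof}
Take $n=2m$, $s=r$, $B=I$ and
\[
A=\begin{bmatrix}0&0\\JM&0\end{bmatrix},\qquad C=\begin{bmatrix}0\\JG\end{bmatrix}\begin{bmatrix}H^\tr&0\end{bmatrix}.
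\]
The columns of $J\mathsf C$ and the rows of $\mathsf{RE}$, padded with zeros, form a reduced family for $A$. Slicing the two factors of $C$ gives a $t$-\SSS{} generator with identity transition matrices, in $O(mt^{\omega-1})$ operations. Apply Theorem~\ref{th:bruhat}. The terms of the output with $j_\gamma\leq m<i_\gamma$, restricted to the lower left block, sum to $J(M+GH^\tr)$. Reversing the rows and sorting the terms gives the decomposition.
\end{proof}

\section{Optimality of the \Bruhat{} product}\label{sec:opt}

For $d\leq t$, Theorem~\ref{th:bruhat} costs as much as $O(n/t)$ products of dimensions $s\times t\times t$. We show that the problem contains that many such products.

\begin{proposition}\label{prop:lower}
Let $t$ be even, $2t\mid s$ and $2s\mid n$. Any $n/(4t)$ independent products of an $\frac s2\times\frac t2$ matrix by a $\frac t2\times\frac t2$ matrix can be computed by solving one instance of the problem of Theorem~\ref{th:bruhat}, with $d=0$, $C=0$ and $B$ in \SSS{} form, and doing $O(ns)$ further operations.
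\end{proposition}
\begin{proof}
Take $s/(2t)$ of the products, say $K_1H_1,K_2H_2,\dots$, and form the square matrices of size $s/2$
\[
K=\begin{bmatrix}0&K_1&0&K_2&\cdots\end{bmatrix},\qquad H=\diag\left(\begin{bmatrix}I&0\\H_j&I\end{bmatrix}\right)_j.
\]
Define $M$ of size $s$, and $A_0,B_0$ of size $2s$, by
\[
M=\begin{bmatrix}I&0\\K&I\end{bmatrix},\quad A_0=\begin{bmatrix}0&0\\JM&0\end{bmatrix},\quad B_0=\diag(H,I).
\]
The first $s$ columns of $A_0$ and the first $s$ rows of the identity form a reduced family for $A_0$. The matrix $B_0$ is invertible and block diagonal with $t\times t$ blocks. The lower left block of $A_0B_0$ is $JM'$, where
\[
M'=\begin{bmatrix}H&0\\KH&I\end{bmatrix}
\]
is unit lower triangular and contains every $K_jH_j$.

Let $A$ and $B$ be block diagonal, made of $n/(2s)$ such instances. Their generators require no arithmetic. Consider any reduced family for $\low(AB)$. By Proposition~\ref{prop:red}(a), no term crosses the boundary between two instances, and exactly $s$ terms cross the middle of each one. These $s$ terms give $M'=L\Pi U$, where $L$ and $U$ are invertible, $L$ is lower triangular, $U$ is upper triangular, and $\Pi$ is a permutation matrix. The matrix $\Pi U=L^{-1}M'$ is lower triangular. The first nonzero entry of its row $i$ is thus in a column of index at most $i$, which forces $\Pi=I$. Then $U$ is diagonal, and $M'=LU$ costs $s^2$ multiplications.
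\end{proof}

For an integer $\kappa\geq1$, let $\omega_\kappa$ be the exponent over $\K$ of the matrix product of dimensions $q,q,q^\kappa$. We use two known facts.
\begin{itemize}
\item Over an infinite field, a bilinear map computed by $T$ field operations, divisions allowed, has rank at most $2T$~\cite{Str73,BCS97}.
\item The direct sum of $c$ matrix products of dimensions $q,q,q^\kappa$ has rank at least $cq^{\omega_\kappa}$. This is Sch\"onhage's asymptotic sum inequality~\cite{Sch81} in its rectangular form, see~\cite{LG12}.
\end{itemize}

\begin{corollary}
Let $\K$ be infinite and fix an integer $\kappa\geq1$. Let $t=2q$, $s=4q^\kappa$ and $2s\mid n$. For every $\varepsilon>0$, the problem of Theorem~\ref{th:bruhat} with $d=0$ can be solved in $O(nt^{\omega_\kappa-1+\varepsilon})$ operations. Any algorithm that solves it with $T$ field operations and zero tests in the worst case satisfies
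\[
T+ns=\Omega(nt^{\omega_\kappa-1}).
\]
\end{corollary}
\begin{proof}
Choosing $\omega\leq\omega_1+\varepsilon$, we may take $\mu(s,t)=O(t^{\omega_\kappa+\varepsilon})$. This gives the upper bound.

For the lower bound, compose the algorithm with the reduction of Proposition~\ref{prop:lower}, and follow the branch taken when the $K_j$ and $H_j$ have indeterminate entries. This is a straight-line program of length $T+O(ns)$. It is correct on a Zariski dense set, so it computes the $n/(4t)$ products. The two facts above give $2T+O(ns)\geq\frac n{4t}q^{\omega_\kappa}$.
\end{proof}

The data have size $\Theta(ns)$, so once reading them is counted, the exponent of $t$ cannot be lowered. For instance $\omega_2<3.257$~\cite{LG12}, and the product costs $O(ns^{1.13})$ when $s=\Theta(t^2)$ and $d\le t$.

Finally, the corank in Theorem~\ref{th:bruhat} reflects a real obstacle. Let $M\in\K^{s\times s}$ be arbitrary, and take $n=3s$, $t=1$ and
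\[
A=\begin{bmatrix}0&0&0\\0&0&0\\J&JM&0\end{bmatrix},\qquad B=\diag(0,I_s,I_s).
\]
The last $s$ columns of the identity and the last $s$ rows of $A$ form a reduced family for $A$. In a \Bruhat{} generator of $AB$, the terms with $j_\gamma\leq2s<i_\gamma$ give a CRE decomposition of $M$. A bound $O(nst^{\omega-2})$ for every $B$ would therefore yield CRE decompositions of dense matrices in $O(s^2)$ operations. Theorem~\ref{th:sss} escapes this obstacle because its output need not reveal the ranks.

\begin{thebibliography}{99}

\bibitem{Ben65} J.~M. Bennett. Triangular factors of modified matrices. \emph{Numer. Math.} 7 (1965), 217--221.

\bibitem{BCS97} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{CDG05} S.~Chandrasekaran, P.~Dewilde, M.~Gu, T.~Pals, X.~Sun, A.-J. van der Veen, and D.~White. Some fast algorithms for sequentially semiseparable representations. \emph{SIAM J. Matrix Anal. Appl.} 27 (2005), 341--364.

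\bibitem{CKL13} H.~Y. Cheung, T.~C. Kwok, and L.~C. Lau. Fast matrix rank algorithms and applications. \emph{J. ACM} 60(5) (2013). arXiv:1203.6705.

\bibitem{DVB07} S.~Delvaux and M.~Van Barel. A Givens-weight representation for rank structured matrices. \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 1147--1170.

\bibitem{DV98} P.~Dewilde and A.-J. van der Veen. \emph{Time-Varying Systems and Computations}. Kluwer, 1998.

\bibitem{DPS17} J.-G. Dumas, C.~Pernet, and Z.~Sultan. Fast computation of the rank profile matrix and the generalized Bruhat decomposition. \emph{J. Symbolic Comput.} 83 (2017), 187--210.

\bibitem{EG99} Y.~Eidelman and I.~Gohberg. On a new class of structured matrices. \emph{Integral Equations Operator Theory} 34 (1999), 293--324.

\bibitem{EG05} Y.~Eidelman and I.~Gohberg. On generators of quasiseparable finite block matrices. \emph{Calcolo} 42 (2005), 187--214.

\bibitem{GGMS74} P.~E. Gill, G.~H. Golub, W.~Murray, and M.~A. Saunders. Methods for modifying matrix factorizations. \emph{Math. Comp.} 28 (1974), 505--535.

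\bibitem{LG12} F.~Le Gall. Faster algorithms for rectangular matrix multiplication. In \emph{Proc. FOCS 2012}. arXiv:1204.1111.

\bibitem{MH07} W.~Manthey and U.~Helmke. Bruhat canonical form for linear systems. \emph{Linear Algebra Appl.} 425 (2007), 261--282.

\bibitem{PSV23} C.~Pernet, H.~Signargout, and G.~Villard. Exact computations with quasiseparable matrices. In \emph{Proc. ISSAC 2023}. arXiv:2302.04515.

\bibitem{PS18} C.~Pernet and A.~Storjohann. Time and space efficient generators for quasiseparable matrices. \emph{J. Symbolic Comput.} 85 (2018), 224--246.

\bibitem{Sch81} A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10 (1981), 434--455.

\bibitem{Str73} V.~Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.} 264 (1973), 184--202.

\bibitem{ZC05} A.~Zomorodian and G.~Carlsson. Computing persistent homology. \emph{Discrete Comput. Geom.} 33 (2005), 249--274.

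\end{thebibliography}

\end{document}
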